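\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sumD}{\sum_{k=1}^{N_D}}
\newcommand{\sumJ}{\sum_{k=1}^{N_J}}

\title{\Large\bf A Short Proof of Consistent Parameter Selection for Nondemolition Jump--Diffusion Stochastic Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency theorem of Liang, Xiao, Dong and Petersen for finite-dimensional quantum systems under diffusive and counting nondemolition measurements. The theorem concerns a finite bank of filters with positive initial populations and positive counting rates, none of which needs to have the true parameters. It states that, under a mismatch tolerance condition, the bank selects one prescribed candidate almost surely and exponentially fast. We derive it from a single instance of It\^o's product rule. Applied to the true system, this identity determines the slope of the measurement record. Applied to the filters, it gives their weights in closed form. No state reduction theorem, Lyapunov function, change of measure or law of large numbers is invoked, and the separate identifiability assumption is not needed. Under the same hypotheses we also recover robust stability of the filter and obtain an exponential bound on the selection error at finite times.
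\end{abstract}

\section{Introduction}

The state of a continuously monitored quantum system, conditioned on the detector outputs, solves a stochastic master equation (SME)~\cite{BH,Pel}. When the coefficients of this equation are unknown, a common strategy is to run one filter for each of several candidate values and to weight the candidates by their likelihoods~\cite{GW,CG,BAP}. For quantum nondemolition (QND) measurements with both diffusive and counting channels, Liang, Xiao, Dong and Petersen~\cite{LXDP} justified this strategy even when the true value is not among the candidates. Their main theorem~\cite[Theorem~3.5]{LXDP} shows that the weight of a candidate satisfying an explicit tolerance condition tends to one almost surely, with an explicit exponential rate.

The proof in~\cite{LXDP} follows the method of Benoist and Pellegrini~\cite{BP}. One first shows that the true state collapses onto a random block of the QND decomposition, by a martingale argument in~\cite{BP} and by a Lyapunov function in~\cite{LXDP}. One then conditions on that block and identifies the conditional law of the record by Girsanov's theorem on an infinite horizon. Finally, the strong law of large numbers is applied under each conditional measure. The recent review~\cite[Section~4.3]{LZGD} takes the same route for diffusive filters with mismatched gains.

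A second approach treats the record as a classical mixture. In discrete time it is a mixture of i.i.d.\ sequences~\cite{BBB}, and Benoist, Gamboa and Pellegrini~\cite{BGP} used this to prove consistency of the maximum likelihood estimator. Stability under parameter mismatch in discrete time is studied in~\cite{BA}. In continuous time, Brody and Hughston~\cite{BrH} construct reduction models from a hidden random variable observed in L\'evy noise. To apply such a construction to a given SME, one must also identify the innovation processes and appeal to uniqueness in law.

In this work we argue directly with the given solution, under the original probability measure. The block populations of the system and of the filters all solve linear equations of one form. Multiplying a solution by an exponential of the record only shifts the constants in its equation (Lemma~\ref{Lem:tilt}). We use this fact twice. For the true system it produces nonnegative supermartingales, whose convergence fixes the slope of the record (Proposition~\ref{Prop:slope}). Collapse is not needed here: it is enough that some population has a positive limit, which holds because the populations sum to one. For the filters, the same fact gives the weights as explicit functions of the record (Lemma~\ref{Lem:explicit}). Substituting the first result into the second proves the theorem.

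The individual tools are classical. The martingale property of the populations and their linear equations appear in~\cite{ABBH,BP}. Lemma~\ref{Lem:tilt} is a case of Yor's product formula for stochastic exponentials. The shift of constants in it is the Esscher transform, and the closed form of the filter is Bayes' formula; both are used in~\cite{BrH}. Our supermartingales are, up to normalization, the densities of~\cite{BP} multiplied by the usual exponentials of a L\'evy process. Deriving almost sure limits from nonnegative supermartingales goes back to Ville~\cite{Ville}; see also~\cite{HRMS}. Our contribution is the observation that this one product replaces the collapse, conditioning, Girsanov and strong law steps together.

Section~\ref{sec:record} introduces the model and finds the slope of the record. Section~\ref{sec:selection} proves the consistency theorem and two consequences. Appendix~\ref{app} checks that our selection probabilities agree with those of~\cite{LXDP}. We do not revisit the separate question, also studied in~\cite{LXDP}, of designing grids of candidates that satisfy the tolerance condition.

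\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $p_-(t)=p(t-)$. The set of density operators on $\mathbb H$ is $\mathcal S(\mathbb H)$, and $\mathcal D_B(\rho)=B\rho B^*-\frac12(B^*B\rho+\rho B^*B)$. Exponentials, logarithms and products of vectors are taken componentwise, while $w\cdot x$ is the scalar product. Besides It\^o's formula we use two textbook facts~\cite[Chapter~I]{JS}:
\begin{itemize}
\item[(F1)] A nonnegative local martingale with deterministic initial value is a supermartingale, and converges almost surely to a finite limit.
\item[(F2)] For a real semimartingale $S$ and a given initial value, the equation $dp=p_-\,dS$ has exactly one c\`adl\`ag adapted solution.
\end{itemize}

\section{Asymptotic properties of the measurement record}\label{sec:record}

\subsection{Model setup and population equations}

Let $\mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_{\mathbf j}$ be a finite-dimensional Hilbert space, with orthogonal projections $\Pi_j$ onto the blocks. Given operators $H=H^*,L_k,C_k,A_k$ and nonnegative parameters $\gamma_k,\eta_k,\iota_k,\theta_k,\zeta_{k,\bar k}$, set
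\begin{align*}
&\mathcal L(\rho)=-\mathfrak i[H,\rho]+\sumD\gamma_k\mathcal D_{L_k}(\rho)+\sumJ\iota_k\mathcal D_{C_k}(\rho)+\sum_{k=1}^{N_P}\mathcal D_{A_k}(\rho),\\
&\mathcal K_k(\rho)=\sqrt{\eta_k\gamma_k}\,(L_k\rho+\rho L_k^*),\qquad
\mathcal J_k(\rho)=\theta_k\rho+\sum_{\bar k=1}^{N_J}\zeta_{k,\bar k}\iota_{\bar k}C_{\bar k}\rho C_{\bar k}^*.
\end{align*}
On a filtered probability space satisfying the usual conditions, the true state $\rho(t)\in\mathcal S(\mathbb H)$ starts from an arbitrary deterministic $\rho_0$ and solves
\begin{equation}\label{Eq:SME}
d\rho=\mathcal L(\rho_-)dt+\sumD\big(\mathcal K_k(\rho_-)-\alpha_k\rho_-\big)dW_k
+\sumJ\Big(\frac{\mathcal J_k(\rho_-)}{\beta_k}-\rho_-\Big)(d\sN_k-\beta_kdt),
\end{equation}
where $\alpha_k=\Tr\,\mathcal K_k(\rho_-)$ and $\beta_k=\Tr\,\mathcal J_k(\rho_-)$. The $W_k$ are independent Wiener processes. The $\sN_k$ are counting processes without common jumps, and $\sN_k(t)-\int_0^t\beta_k\,ds$ is a martingale. In particular, $\beta_k>0$ at the jump times of $\sN_k$, almost surely. A quotient with zero denominator is read as zero. As in~\cite{LXDP}, the existence of state-valued solutions of the SMEs is part of the model; see~\cite{BH,Pel}. The measurement record is
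\[
X(t)=(Y(t),\sN(t))\in\mathbb R^{N_D+N_J},\qquad Y_k(t)=W_k(t)+\int_0^t\alpha_k\,ds .
\]

\begin{assumption}[QND structure]\label{asm:qnd}
The operators $H$ and $A_k$ commute with every $\Pi_j$. Moreover, $L_k=\sum_jl_{k,j}\Pi_j$ and $C_k=\sum_jc_{k,j}\Pi_j$ with $l_{k,j},c_{k,j}\in\mathbb C$.
\end{assumption}

To block $j$ we attach its population $q_j=\Tr(\Pi_j\rho)$ and the vector $x_j=(a_j,\Gamma_j)\in\mathbb R^{N_D+N_J}$ with entries
\[
a_{k,j}=2\sqrt{\eta_k\gamma_k}\,\Re\{l_{k,j}\},\qquad
\Gamma_{k,j}=\theta_k+\sum_{\bar k=1}^{N_J}\zeta_{k,\bar k}\iota_{\bar k}|c_{\bar k,j}|^2 .
\]
The rates $\Gamma_{k,j}$ may vanish. Assumption~\ref{asm:qnd} and cyclicity of the trace give
\begin{equation}\label{Eq:traces}
\Tr(\Pi_j\mathcal L(\rho))=0,\qquad
\Tr(\Pi_j\mathcal K_k(\rho))=a_{k,j}q_j,\qquad
\Tr(\Pi_j\mathcal J_k(\rho))=\Gamma_{k,j}q_j .
\end{equation}
Summing the last identity over $j$ shows that
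\begin{equation}\label{Eq:dom}
0\le\Gamma_{k,j}\,q_{j-}\le\beta_k .
\end{equation}
For a constant vector $x=(a,\Gamma)$, define the semimartingale $S^x$ by $S^x(0)=0$ and
\begin{equation}\label{Eq:S}
dS^x=\sumD(a_k-\alpha_k)(dY_k-\alpha_kdt)
+\sumJ\Big[\Big(\frac{\Gamma_k}{\beta_k}-1\Big)d\sN_k-(\Gamma_k-\beta_k)dt\Big].
\end{equation}
Applying $\Tr(\Pi_j\,\cdot)$ to~\eqref{Eq:SME}, and using~\eqref{Eq:dom} where $\beta_k=0$, we obtain
\begin{equation}\label{Eq:q}
dq_j=q_{j-}\,dS^{x_j}.
\end{equation}

\subsection{Exponential tilting and the slope of the record}

For $x=(a,\Gamma)$ and $w=(u,v)$ in $\mathbb R^{N_D+N_J}$, let
\[
\kappa_x(w)=\sumD\big(a_ku_k+\tfrac12u_k^2\big)+\sumJ\Gamma_k(e^{v_k}-1).
\]
Note that $\kappa_x(0)=0$ and $\nabla\kappa_x(0)=x$.

\begin{lemma}[Tilting identity]\label{Lem:tilt}
In~\eqref{Eq:S}, let $\alpha_k,\beta_k$ be any bounded predictable processes such that $\beta_k>0$ at the jump times of $\sN_k$. If $dp=p_-\,dS^{x}$ with $x=(a,\Gamma)$, then for every $w=(u,v)$ the process
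\[
Z(t)=p(t)\,e^{w\cdot X(t)-t\kappa_x(w)}
\]
satisfies $dZ=Z_-\,dS^{x'}$ with $x'=(a+u,\Gamma e^v)$.
\end{lemma}

\begin{proof}
By It\^o's formula, $U(t)=e^{w\cdot X(t)-t\kappa_x(w)}$ satisfies $dU=U_-\,dT$, where
\[
dT=\sumD u_k(dY_k-a_kdt)+\sumJ(e^{v_k}-1)(d\sN_k-\Gamma_kdt).
\]
The product rule gives $dZ=Z_-\,d(S^x+T+[S^x,T])$. Distinct channels have zero covariation, so we treat one channel at a time and omit the index $k$. A diffusive channel contributes
\[
(a-\alpha)(dY-\alpha\,dt)+u(dY-a\,dt)+u(a-\alpha)dt=(a+u-\alpha)(dY-\alpha\,dt).
\]
In a counting channel, the coefficient of $d\sN$ is
\[
\Big(\frac\Gamma\beta-1\Big)+(e^v-1)+\Big(\frac\Gamma\beta-1\Big)(e^v-1)=\frac{\Gamma e^v}{\beta}-1,
\]
and that of $dt$ is $-(\Gamma-\beta)-\Gamma(e^v-1)=-(\Gamma e^v-\beta)$. These are the terms of $dS^{x'}$.
\end{proof}

\begin{proposition}[Slope of the record]\label{Prop:slope}
Under Assumption~\ref{asm:qnd}, for all $j\in[\mathbf j]$ and $w\in\mathbb R^{N_D+N_J}$, the process
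\[
Z_{j,w}(t)=q_j(t)\,e^{w\cdot X(t)-t\kappa_{x_j}(w)}
\]
is a nonnegative supermartingale. The limit $q_j(\infty)$ exists almost surely and has mean $q_j(0)$, and
\[
\lim_{t\to\infty}X(t)/t=x_j\quad\text{almost surely on }\{q_j(\infty)>0\}.
\]
\end{proposition}

\begin{proof}
By~\eqref{Eq:q}, Lemma~\ref{Lem:tilt} and~\eqref{Eq:dom}, the process $Z=Z_{j,w}$ satisfies
\[
dZ=\sumD Z_-(a_{k,j}+u_k-\alpha_k)\,dW_k
+\sumJ Z_-\Big(\frac{\Gamma_{k,j}e^{v_k}}{\beta_k}-1\Big)(d\sN_k-\beta_kdt).
\]
Again by~\eqref{Eq:dom}, the integrands are bounded by a constant times $e^{w\cdot X(t-)-t\kappa_{x_j}(w)}$, so they are locally bounded. Thus $Z$ is a nonnegative local martingale. By (F1) it is a supermartingale with a finite limit. For $w=0$ we get the bounded martingale $q_j$, whose limit has mean $q_j(0)$.

On $\{q_j(\infty)>0\}$ the quotient $Z_{j,w}/q_j$ also has a finite limit. Taking logarithms,
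\[
\limsup_{t\to\infty}\,w\cdot X(t)/t\le\kappa_{x_j}(w)
\]
almost surely on this event. Apply this to the countably many vectors $w=\xi/m$, where $m$ is a positive integer and $\xi$ is a coordinate vector or its negative. Since $m\,\kappa_{x_j}(\xi/m)\to\xi\cdot x_j$, we get $\limsup_t\xi\cdot X(t)/t\le\xi\cdot x_j$. The two signs of $\xi$ give the claim.
\end{proof}

Since $\sum_jq_j(\infty)=1$, the index $\cR=\min\{j:q_j(\infty)>0\}$ is well defined, and
\begin{equation}\label{Eq:slope}
\lim_{t\to\infty}X(t)/t=x_{\cR}\qquad\text{almost surely.}
\end{equation}

\section{Parameter selection by a bank of filters}\label{sec:selection}

\subsection{The augmented filter in closed form}

Each candidate $n\in[\mathbf n]$ keeps the operators $L_k,C_k$, but has its own scalar parameters and its own block-diagonal Hamiltonian and noise operators. These define maps $\hat{\mathcal L}_n,\hat{\mathcal K}_{k,n},\hat{\mathcal J}_{k,n}$ and vectors $\hat x_{n,i}=(\hat a_{n,i},\hat\Gamma_{n,i})$, $i\in[\mathbf j]$, by the formulas of Section~\ref{sec:record}. The augmented filter $\hat\Xi$ of~\cite{LXDP} acts on $\mathbf n$ copies of $\mathbb H$. We only need its diagonal blocks $\hat\sigma_n\ge0$. They have total trace one, start from deterministic values, and solve
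\begin{align}
d\hat\sigma_n=\hat{\mathcal L}_n(\hat\sigma_{n-})dt
&+\sumD\big(\hat{\mathcal K}_{k,n}(\hat\sigma_{n-})-\hat\alpha_k\hat\sigma_{n-}\big)(dY_k-\hat\alpha_kdt)\nonumber\\
&+\sumJ\Big(\frac{\hat{\mathcal J}_{k,n}(\hat\sigma_{n-})}{\hat\beta_k}-\hat\sigma_{n-}\Big)(d\sN_k-\hat\beta_kdt),\label{Eq:filter}
\end{align}
where $\hat\alpha_k=\sum_n\Tr\,\hat{\mathcal K}_{k,n}(\hat\sigma_{n-})$ and $\hat\beta_k=\sum_n\Tr\,\hat{\mathcal J}_{k,n}(\hat\sigma_{n-})$. The estimated populations and the selection probabilities are
\[
\hat q_{n,i}=\Tr(\Pi_i\hat\sigma_n),\qquad \pi_n=\Tr\,\hat\sigma_n=\sum_{i=1}^{\mathbf j}\hat q_{n,i}.
\]

\begin{assumption}[Positivity of the filter]\label{asm:pos}
For all $k,n,i$, we have $\hat\Gamma_{k,n,i}>0$ and $\hat q_{n,i}(0)>0$.
\end{assumption}

The second requirement holds whenever $\hat\Xi(0)$ is positive definite, as is assumed in~\cite{LXDP}. Define affine functions of $x=(a,\Gamma)$ by
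\[
\ell_{n,i}(x)=\sumD\big(a_k\hat a_{k,n,i}-\tfrac12\hat a_{k,n,i}^2\big)
+\sumJ\big(\Gamma_k\log\hat\Gamma_{k,n,i}-\hat\Gamma_{k,n,i}+1\big).
\]
Equivalently, $\ell_{n,i}(x)=w_{n,i}\cdot x-\kappa_o(w_{n,i})$, where $w_{n,i}=(\hat a_{n,i},\log\hat\Gamma_{n,i})$ and $o=(0,\mathbf 1)$ is the vector with zero drifts and unit rates.

\begin{lemma}[Closed form of the populations]\label{Lem:explicit}
Under Assumptions~\ref{asm:qnd} and~\ref{asm:pos}, there is a positive process $G$, the same for all $(n,i)$, such that almost surely
\begin{equation}\label{Eq:explicit}
\hat q_{n,i}(t)=G(t)\,\hat q_{n,i}(0)\,e^{t\,\ell_{n,i}(X(t)/t)},\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat\beta_k\ge\min_{n,i}\hat\Gamma_{k,n,i}>0$. Let $\hat S^x$ be given by~\eqref{Eq:S} with $(\hat\alpha,\hat\beta)$ in place of $(\alpha,\beta)$. The identities~\eqref{Eq:traces} hold for each candidate, so~\eqref{Eq:filter} gives
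\begin{equation}\label{Eq:qhat}
d\hat q_{n,i}=\hat q_{n,i-}\,d\hat S^{\hat x_{n,i}}.
\end{equation}
Let $G$ solve $dG=G_-\,d\hat S^{o}$ with $G(0)=1$. By Lemma~\ref{Lem:tilt} with $x=o$ and $w=w_{n,i}$, the process $\hat q_{n,i}(0)\,G(t)\,e^{w_{n,i}\cdot X(t)-t\kappa_o(w_{n,i})}$ also solves~\eqref{Eq:qhat}. Now (F2) gives~\eqref{Eq:explicit}. Finally, $G>0$ because the $\hat q_{n,i}$ sum to one.
\end{proof}

\subsection{Consistency of the selection probabilities}

The mismatch between the candidates and the true system is measured by
\begin{equation}\label{Eq:Delta}
\Delta_{m,i,n,j}:=\ell_{n,j}(x_j)-\ell_{m,i}(x_j)=\sumD\bar\Phi^k_{m,i,n,j}+\sumJ\bar\Psi^k_{m,i,n,j},
\end{equation}
where the contributions of the individual channels are
\begin{align*}
\bar\Phi^k_{m,i,n,j}&=\tfrac12(\hat a_{k,m,i}-\hat a_{k,n,j})^2+(\hat a_{k,m,i}-\hat a_{k,n,j})(\hat a_{k,n,j}-a_{k,j}),\\
\bar\Psi^k_{m,i,n,j}&=\hat\Gamma_{k,m,i}-\hat\Gamma_{k,n,j}-\Gamma_{k,j}\log\frac{\hat\Gamma_{k,m,i}}{\hat\Gamma_{k,n,j}}.
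\end{align*}
These are the functionals $\bar\Phi$ and $\bar\Psi$ of~\cite{LXDP}, and the following is Condition~2 of that paper.\footnote{We read the upper limit of the second sum in that condition as $N_J$, and the unhatted product $\eta_{k,n}\gamma_{k,n}$ in the definition of $\bar\Phi$ as the true value $\eta_k\gamma_k$. This is how both are used in the proofs there.}

\begin{condition}[Mismatch tolerance]\label{con:tol}
There is $n^*\in[\mathbf n]$ such that $\Delta_{m,i,n^*,j}>0$ for all $m\in[\mathbf n]$ and $i,j\in[\mathbf j]$ with $(m,i)\ne(n^*,j)$.
\end{condition}

In~\cite{LXDP} the true state is embedded in the augmented space as $|n^*\rangle\langle n^*|\otimes\rho(t)$, which does not change the record. The next result therefore contains~\cite[Theorem~3.5]{LXDP}. It also gives the exact exponent, and it omits the identifiability assumption made there.

\begin{theorem}[Consistency of parameter selection]\label{Thm:main}
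Let Assumptions~\ref{asm:qnd} and~\ref{asm:pos} hold and let $\rho_0\in\mathcal S(\mathbb H)$. Then, almost surely, for all $n,m\in[\mathbf n]$,
\begin{equation}\label{Eq:exact}
\lim_{t\to\infty}\frac1t\log\frac{\pi_n(t)}{\pi_m(t)}=\max_i\ell_{n,i}(x_{\cR})-\max_i\ell_{m,i}(x_{\cR}).
\end{equation}
If Condition~\ref{con:tol} also holds, then almost surely $\pi_n(t)\to\delta_{n,n^*}$ for all $n$, and for $n\ne n^*$,
\begin{equation}\label{Eq:rate}
\lim_{t\to\infty}\frac1t\log\frac{\pi_n(t)}{\pi_{n^*}(t)}
\le\max_{i,j}\Big(-\sumD\bar\Phi^k_{n,i,n^*,j}-\sumJ\bar\Psi^k_{n,i,n^*,j}\Big)<0 .
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{Eq:explicit} and~\eqref{Eq:slope}, almost surely
\begin{equation}\label{Eq:each}
\lim_{t\to\infty}\frac1t\log\frac{\hat q_{n,i}(t)}{G(t)}=\ell_{n,i}(x_{\cR})\qquad\text{for all }n,i.
\end{equation}
Since $\max_i\hat q_{n,i}\le\pi_n\le\mathbf j\max_i\hat q_{n,i}$, it follows that $t^{-1}\log(\pi_n/G)\to\max_i\ell_{n,i}(x_{\cR})$. This proves~\eqref{Eq:exact}. For $m=n^*$, the right-hand side of~\eqref{Eq:exact} is at most
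\[
\max_i\ell_{n,i}(x_{\cR})-\ell_{n^*,\cR}(x_{\cR})=\max_i\,(-\Delta_{n,i,n^*,\cR}).
\]
With~\eqref{Eq:Delta} and Condition~\ref{con:tol}, this gives~\eqref{Eq:rate}. Hence $\pi_n\le\pi_n/\pi_{n^*}\to0$ for $n\ne n^*$, and so $\pi_{n^*}\to1$.
\end{proof}

\begin{remark}
Up to a term that depends only on $j$, the number $-\ell_{n,i}(x_j)$ is the relative entropy rate of a Wiener--Poisson process with parameters $x_j$ with respect to one with parameters $\hat x_{n,i}$. Thus~\eqref{Eq:exact} expresses Berk's principle~\cite{Berk} that a misspecified posterior concentrates on the minimizers of relative entropy. Its discrete-time QND counterpart is~\cite[Lemma~3]{BGP}.
\end{remark}

\subsection{Robust stability and a finite-time error bound}

The two results below are not needed for Theorem~\ref{Thm:main}. The first recovers the stability theorems of~\cite{LXDP}, namely Theorem~3.3 there and, for $\mathbf n=1$, Theorem~2.7. Collapse of the true state now appears as a conclusion.

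\begin{corollary}[State reduction and robust stability]
Under Assumptions~\ref{asm:qnd} and~\ref{asm:pos} and Condition~\ref{con:tol}, we have $\mathbb P(\cR=j)=\Tr(\Pi_j\rho_0)$. Almost surely, $q_{\cR}(t)\to1$, $\hat q_{n^*,\cR}(t)\to1$, and
\[
\lim_{t\to\infty}\frac1t\log\frac{\hat q_{m,i}(t)}{\hat q_{n^*,\cR}(t)}=-\Delta_{m,i,n^*,\cR}\qquad\text{for all }m,i.
\]
\end{corollary}

\begin{proof}
The displayed limit follows from~\eqref{Eq:each}. It is negative for $(m,i)\ne(n^*,\cR)$, so $\hat q_{n^*,\cR}\to1$. If $x_i=x_j$ for some $i\ne j$, then $\Delta_{n^*,i,n^*,j}=-\Delta_{n^*,j,n^*,i}$, contrary to Condition~\ref{con:tol}. The $x_j$ are therefore distinct, and Proposition~\ref{Prop:slope} allows only one of the $q_j(\infty)$ to be positive. Hence $q_j(\infty)$ is the indicator of $\{\cR=j\}$, and its mean is $q_j(0)$.
\end{proof}

The second result is a Chernoff bound, obtained by taking expectations of the supermartingales $Z_{j,w}$.

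\begin{corollary}[Finite-time selection error]
Under Assumptions~\ref{asm:qnd} and~\ref{asm:pos} and Condition~\ref{con:tol}, there are constants $C,c>0$, independent of $\rho_0$, such that
\[
\mathbb E\big(1-\pi_{n^*}(t)\big)\le Ce^{-ct},\qquad t\ge0.
\]
\end{corollary}

\begin{proof}
Fix $n\ne n^*$ and $i,j\in[\mathbf j]$. Put $w=w_{n,i}-w_{n^*,j}$, $\Delta=\Delta_{n,i,n^*,j}>0$ and $r=\hat q_{n,i}(0)/\hat q_{n^*,j}(0)$. By~\eqref{Eq:explicit},
\[
\hat q_{n,i}(t)/\hat q_{n^*,j}(t)=r\,e^{w\cdot(X(t)-tx_j)-t\Delta}.
\]
For $s\in(0,1]$ we have $\hat q_{n,i}\le(\hat q_{n,i}/\hat q_{n^*,j})^s$, and therefore
\[
q_j(t)\,\hat q_{n,i}(t)\le r^s\,Z_{j,sw}(t)\,e^{-t\,g(s)},\qquad g(s)=s\Delta+sw\cdot x_j-\kappa_{x_j}(sw).
\]
Since $g(0)=0$ and $g'(0)=\Delta$, we can choose $s$ with $g(s)>0$. Proposition~\ref{Prop:slope} gives $\mathbb E\,Z_{j,sw}(t)\le1$. Taking expectations and summing over $i$, $j$ and $n\ne n^*$ proves the bound.
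\end{proof}

\section{Conclusion}

Under the QND and positivity assumptions, one tilting identity yields both the asymptotic slope of the record and the dependence of the filter weights on that record. The tolerance condition of~\cite{LXDP} then becomes a comparison of finitely many affine functions at the possible slopes, and consistency follows. The argument relies on the closed population equations~\eqref{Eq:q} and~\eqref{Eq:qhat}, and we make no claim for measurements without the QND structure.

\appendix
\section{Equivalent definitions of the selection probabilities}\label{app}

In~\cite{LXDP} the filter starts from $\hat\sigma_n(0)=\pi_n(0)\hat\rho_0$, with $\pi_n(0)>0$ and $\hat\rho_0$ positive definite, and the selection probability is introduced through a differential equation. Let $\hat\rho_n$ be the filter of candidate $n$ run on its own from $\hat\rho_0$, that is, the solution of~\eqref{Eq:filter} for a bank with this single candidate. Put $\hat\alpha^n_k=\Tr\,\hat{\mathcal K}_{k,n}(\hat\rho_{n-})$ and $\hat\beta^n_k=\Tr\,\hat{\mathcal J}_{k,n}(\hat\rho_{n-})$. The equation is
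\begin{equation}\label{Eq:pi}
dp=p_-\Big[\sumD(\hat\alpha^n_k-\hat\alpha_k)(dY_k-\hat\alpha_kdt)
+\sumJ\Big(\frac{\hat\beta^n_k}{\hat\beta_k}-1\Big)(d\sN_k-\hat\beta_kdt)\Big],\qquad p(0)=\pi_n(0).
\end{equation}
We check that its solution is our $\pi_n=\sum_i\hat q_{n,i}$.

Apply Lemma~\ref{Lem:explicit} to the whole bank and to the single candidate. It shows that the vectors $(\hat q_{n,i})_i$ and $(\Tr(\Pi_i\hat\rho_n))_i$ are proportional, so $\hat q_{n,i}=\pi_n\Tr(\Pi_i\hat\rho_n)$. By~\eqref{Eq:traces},
\[
\sum_i\hat a_{k,n,i}\,\hat q_{n,i-}=\pi_{n-}\hat\alpha^n_k,\qquad
\sum_i\hat\Gamma_{k,n,i}\,\hat q_{n,i-}=\pi_{n-}\hat\beta^n_k .
\]
Summing~\eqref{Eq:qhat} over $i$ now shows that $\pi_n$ solves~\eqref{Eq:pi}. The solution is unique by (F2).

\end{document}
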